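# False certificates in proximal message-passing: Counterexamples and a sharp stopping rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal methods solve the linear programming (LP) relaxation of the maximum a posteriori (MAP) problem through a sequence of Bregman projections. Ravikumar, Agarwal and Wainwright proposed stopping as soon as an iterate rounds consistently. They stated that the rounded configuration is then optimal, for both entropic and quadratic divergences. We determine how far this guarantee extends for exactly computed iterates. Among divergences generated by a scalar kernel, it holds if and only if the kernel has infinite slope at zero. For the quadratic divergence, we construct a tree with a large label set on which all three of their deterministic rounding schemes certify the *least* probable configuration. We also show that on random ferromagnetic Ising grids with sufficiently strong fields and a constant proximal weight, the first certificate issued by node rounding is false with probability tending to one. We then give a valid replacement: a configuration within $\ell_1$-distance one of a quadratic iterate is always optimal. The constant one cannot be increased, and no positive radius works in any $\ell_p$-norm with $p>1$. Unlike reparameterization certificates, the new rule can succeed on a problem whose relaxation is not tight.

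## 1 Introduction

Finding a most probable configuration of a discrete Markov random field is NP-hard, and many algorithms for this task work with its first-order LP relaxation. An important benefit of the relaxation is that it can prove an answer correct. If the objective is reparameterized as a sum of local terms with a common maximizer, then that maximizer is a MAP configuration (Wainwright et al., 2005; Werner, 2007; Weiss et al., 2007).

Ravikumar et al. (2008) brought this principle to proximal minimization. They introduced node-based, neighborhood-based and tree-based rounding of the proximal iterates. Their Theorem 1, which we call the *certificate theorem*, asserts that a consistent rounding at any iteration is optimal. Later work bounded the number of iterations after which rounding succeeds under entropic regularization (Lee et al., 2020a,b). Those bounds involve an optimality gap that is generally unknown, whereas consistency can be checked from the iterate alone.

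The certificate theorem rests on an invariance lemma that assumes strictly positive iterates. The theorem omits this assumption, and quadratic iterates do acquire zeros. The closest earlier work on such zeros is by González-Sanz et al. (2024). They showed that in quadratically regularized optimal transport, an entry can vanish along the regularization path and later become positive again. Each point of that path is a single projection, however, and single projections never give false certificates (see Section 2.3). The difference between single and repeated projection is familiar in online learning as lazy versus greedy projection (Zinkevich, 2003). We know of no earlier study of its effect on MAP certificates.

We make two contributions. The first is to show that the quadratic certificate theorem is false, and to measure the failure. At the second iteration on a tree, the certified configuration can be the worst of all (Theorem 1). On random Ising grids with $N$ nodes and sufficiently strong fields, node rounding stops within $N^{1/2+o(1)}$ iterations and mislabels at least $N^{1/2-o(1)}$ nodes, with probability tending to one (Theorem 2). This holds for each constant proximal weight, however small.

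The second contribution is to identify what can be certified. We give a stopping rule for every kernel with finite slope at zero (Theorem 3). We prove that its radius is optimal, and that the original certificate is valid exactly for the remaining kernels (Theorem 4). In particular, the entropic guarantee of Ravikumar et al. is unaffected. Finally, we exhibit a loose relaxation on which the new rule certifies the MAP configuration (Theorem 5).

Section 2 sets up the algorithms. Section 3 presents the false certificates, Section 4 treats the valid ones, and Section 5 concludes. The longer proofs appear in the appendices.

## 2 Background

### 2.1 The relaxation

Let $G=(V,E)$ be a graph whose $N$ nodes take labels in a common finite set. A *region* $r$ is a node or an edge. Our vectors have one entry $a_r(x_r)$ for each region and each labeling of that region. We write $v_x$ for the indicator vector of a configuration $x$, and set
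$$a[x]:=\langle a,v_x\rangle=\sum_r a_r(x_r).$$
Given potentials $\theta$, a MAP configuration maximizes $F(x):=\theta[x]$.

The local polytope $\mathbb L(G)$ consists of the vectors $\mu$ in which every $\mu_r$ is a probability distribution and every $\mu_{st}$ has marginals $\mu_s$ and $\mu_t$. The relaxation maximizes $\langle\theta,\mu\rangle$ over $\mathbb L(G)$. It is *tight* if its value is $\max_x F(x)$. For a tree, $\mathbb L(G)$ is the convex hull of the vectors $v_x$ (Wainwright et al., 2005).

### 2.2 Proximal sequences

A *kernel* is a continuous, strictly convex function $\phi$ on $[0,1]$ with a continuous derivative $g$ on $(0,1]$. It is *steep* if $g(0+)=-\infty$. For a non-steep kernel, we subtract a linear function so that $g(0)=0$. We apply $g$ to vectors entrywise.

Let $D$ be the Bregman divergence of $\phi$, summed over all entries. Given weights $\omega_n>0$, the proximal sequence starts from the uniform distributions $\mu^0$ and follows
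$$\mu^{n+1}=\arg\max_{\mu\in\mathbb L(G)}\big\{\omega_n\langle\theta,\mu\rangle-D(\mu\,\|\,\mu^n)\big\}.$$
All our results concern this exact sequence. For a steep kernel the iterates are strictly positive, since moving from a boundary point toward $\mu^0$ improves the objective at an infinite rate. First-order optimality says that $\nu\in\mathbb L(G)$ equals $\mu^{n+1}$ if and only if
$$\nu\ \text{ maximizes }\ \big\langle\omega_n\theta-g(\nu)+g(\mu^n),\,\cdot\,\big\rangle\ \text{ over }\mathbb L(G).\tag{1}$$

The entropic kernel $t\log t$ is steep. The quadratic kernel has $g(t)=t$, and $\mu^{n+1}$ is then the Euclidean projection of $\mu^n+\omega_n\theta$ onto $\mathbb L(G)$. Each quadratic iterate is therefore continuous in $\theta$.

### 2.3 Rounding and consistency

Node rounding chooses a maximizer of each $\mu_s$. A configuration $x$ is *edge-consistent* at $\mu$ if $x_r$ maximizes $\mu_r$ in every region. It is *strictly* edge-consistent if all these maximizers are unique.

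For the quadratic scheme, $x$ is *neighborhood-consistent* if, for every node $s$, it maximizes
$$2\mu_s(x_s)+\sum_{t:\,(s,t)\in E}\mu_{st}(x_s,x_t).\tag{2}$$
Summing over $s$ shows that such an $x$ maximizes $\mu[\cdot]$. Edge-consistency implies neighborhood-consistency. Tree-based rounding uses analogous scores on spanning trees. Every score is increasing in its entries, so all three schemes return and certify a strictly edge-consistent configuration.

At the boundary of the polytope, the invariance used by Ravikumar et al. survives as an inequality.

**Lemma 1 (Exchange inequality).** *Let the kernel be non-steep. Suppose that $\mu^{n+1}_r(x_r)>0$ in every region where $x$ and $y$ differ. Then*
$$g(\mu^{n+1})[y]-g(\mu^{n+1})[x]\ \ge\ g(\mu^n)[y]-g(\mu^n)[x]+\omega_n\big(F(y)-F(x)\big).$$

*Proof.* For small $\epsilon>0$, the point $\mu^{n+1}+\epsilon(v_y-v_x)$ lies in $\mathbb L(G)$. Apply (1). □

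An edge-consistent configuration has positive entries, and $g(\mu^0)[\cdot]$ is constant. The case $n=0$ thus shows that edge-consistency at $\mu^1$ implies optimality. The earliest possible failure is at $\mu^2$.

## 3 False certificates for the quadratic scheme

### 3.1 Certifying the least probable configuration

One might hope that a consistent configuration is at least approximately optimal. Our first result excludes this, even when the relaxation has a unique, integral optimum.

**Theorem 1.** *Consider the quadratic scheme with any constant weight. There is a Markov random field on a star with 13 nodes and sufficiently many labels such that:*

*(a) the most probable and the least probable configurations are both unique;*

*(b) the least probable configuration is strictly edge-consistent at $\mu^2$.*

We prove this in Section 3.3. The mechanism is that the second projection penalizes changes in the marginals. It can therefore place mass on a very poor configuration in order to slow the decline of that configuration's labels.

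### 3.2 Random ferromagnetic grids

False certificates also arise with two labels and random potentials. Consider the square grid with $N$ nodes, labels $\pm1$, and
$$F(x)=\sum_s h_sx_s+\sum_{(s,t)\in E}J_{st}x_sx_t,\qquad h_s\sim\mathrm{Unif}[-S,S],\quad J_{st}\sim\mathrm{Unif}[0,1],\tag{3}$$
with all parameters independent. The relaxation is tight for ferromagnetic models, and the MAP configuration is almost surely unique.

**Theorem 2.** *Consider the quadratic scheme with constant weight $\omega>0$ on model (3). There is $S_0(\omega)$ such that, for each $S\ge S_0(\omega)$, the following holds with some $\kappa=\kappa(\omega,S)>0$. Let $T=T(N)$ be integers with $T/\sqrt N\to\infty$ and $T/N\to0$. Then, with probability tending to one:*

*(a) node rounding of $\mu^T$, with ties broken toward $+1$, is edge-consistent;*

*(b) for every $1\le n\le T$, every configuration that is edge-consistent or neighborhood-consistent at $\mu^n$ differs from the MAP configuration in at least $\kappa N/T$ nodes.*

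For example, take $T=\lceil\sqrt N\log N\rceil$. With high probability, an algorithm that stops at its first node-rounding certificate halts by iteration $T$ and mislabels $\Omega(\sqrt N/\log N)$ nodes.

The proof is in Appendix A, and it compares two counts. Strong fields split the grid into small clusters. A cluster can be inconsistent at time $T$ only if three of its LP vertices are nearly tied, and the expected number of such clusters is $O(N/T^2)$. Two-way near-ties occur in $\Omega(N/T)$ clusters. In $\Omega(N/T)$ of these, an early contact with the boundary leaves a lasting bias toward the inferior configuration.

### 3.3 Proof of Theorem 1

By rescaling $\theta$, we may take the weight to be one. We prescribe $\mu^1$ and $\mu^2$, and then construct potentials that produce them.

**The iterates.** Let $M$ be a large integer, and set $\eta=1/563$ and $\xi=M^{-1/2}$. The twelve leaves use the labels $a$, $b_1,\dots,b_{510}$ and $c_1,\dots,c_M$. The table lists families of configurations and their total masses, with $1\le j\le12$. Mass is spread uniformly within each family.

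| Family | Center label | Leaf labels | Mass in $\mu^1$ | Mass in $\mu^2$ |
|---|---|---|---|---|
| $A_0$ | $a$ | all $c_i$ | $5\eta$ | $0$ |
| $A_j$ | private | $a$ at leaf $j$, $c_i$ elsewhere | $4\eta$ | $0$ |
| $B_0$ | private | all $b_l$ | $510\eta$ | $539\eta-\xi$ |
| $B_j$ | private | $a$ at leaf $j$, $b_l$ elsewhere | $0$ | $2\eta$ |
| $\{x\}$ | $a$ | all $a$ | $0$ | $\xi$ |

Each $A$-family has one member for each $i\le M$. Each $B$-family has $M$ members for each $l\le510$. A *private* center label belongs to just one listed configuration. The center has no other labels, and we pad the leaves with unused labels to equalize the label counts.

Put $p=\mu^1$, $q=\mu^2-\mu^1$ and $w=p-q$. As $M\to\infty$, their entries have the following limits. Here and below, limits are in units of $\eta$.

| Entry | $p$ | $q$ | $w$ |
|---|---|---|---|
| label $a$ at the center | $5$ | $-5$ | $10$ |
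| label $a$ at a leaf | $4$ | $-2$ | $6$ |
| label $b_l$ at a leaf | $1$ | $0.1$ | $0.9$ |

All other entries, including all edge entries, tend to zero uniformly.

In $\mu^2$, the label $a$ dominates at each leaf, since $2>1.1$. At the center and on each edge, $x$ has mass $\xi$, while every other entry is at most $1/M$. Thus $x$ is strictly edge-consistent at $\mu^2$ for large $M$.

**The potentials.** Let $\gamma$ be the common value of $w[\cdot]$ on $B_0$, so that $\gamma\to10.8$. For each center label, fix a listed configuration $\sigma\ne x$ with that label, and put
$$\lambda=\frac{\gamma-w[\sigma]}{12}.$$
Then $\lambda\to1/15$ on $A_0$ and $\lambda\to0.4$ on $A_j$. On $B_0$ we have $\lambda=0$ exactly, and on $B_j$ the limit is negative.

Let $P_s(y_s)$ and $Q_s(y_s)$ be the changes in $p[\sigma]$ and $q[\sigma]$ when leaf $s$ is relabeled $y_s$. For each $y$ with the same center label as $\sigma$, define
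$$F(y)=p[\sigma]+\sum_{s=1}^{12}\min\{P_s(y_s),\ Q_s(y_s)+\lambda\}.\tag{4}$$
This is a pairwise function on the star. Choosing the first term in every minimum, or the second in every minimum, gives
$$F(y)\le p[y]\qquad\text{and}\qquad F(y)\le q[y]+\gamma.\tag{5}$$

Every listed configuration other than $x$ has $P_s=Q_s=0$ at all leaves. For $A_0$, this follows from the symmetry among the $c_i$. Hence, for large $M$, the first inequality in (5) is an equality on $A_0$, $A_j$ and $B_0$. The second is an equality on $B_0$ and $B_j$. It is also an equality at $x$, where $P_s\to4$ and $Q_s+\lambda\to-29/15$.

Thus $\mu^1$ is a mixture of maximizers of $F-p[\cdot]$, and $\mu^2$ is a mixture of maximizers of $F-q[\cdot]$. Since $G$ is a tree, (1) shows that they are the first two iterates.

**The least probable configuration.** We have $F(x)-\gamma=q[x]\to-29$. When the center has label $a$, a leaf labeled $a$ contributes $-29/15+o(1)$ to (4), and any other leaf label contributes at least $-o(1)$. So $x$ is the unique minimizer among configurations with this center label.

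For any other center label, (4) gives, uniformly in $y$,
$$F(y)-\gamma=\sum_{s=1}^{12}\min\{p_s(y_s)-w_s(\sigma_s)-\lambda,\ q_s(y_s)\}+o(1).$$
At most one leaf has $\sigma_s=a$, and its term is at least $-6.4-o(1)$. Every other term is at least $-2-o(1)$. The sum is at least $-28.4-o(1)$, so $x$ is the unique minimizer of $F$ for large $M$.

Both strict properties of $x$ survive small perturbations of $\theta$. A generic perturbation makes the MAP configuration unique as well. □

## 4 Valid certificates and their limits

### 4.1 A stopping rule for non-steep kernels

The following test uses only the current iterate. It requires no knowledge of an optimality gap or of the earlier iterates.

**Theorem 3 (Unit-radius certificate).** *Consider a non-steep kernel, with any graph, potentials and positive weights. If $n\ge1$ and*
$$\|g(\mu^n)-g(v_x)\|_1\le g(1),\tag{6}$$
*then $x$ is a MAP configuration. For the quadratic scheme, the condition is $\|\mu^n-v_x\|_1\le1$.*

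*Proof.* Suppose that $F(y)>F(x)$, and define
$$\Psi^n=\sum_{r:\,x_r\ne y_r}\Big\{g(1)-g\big(\mu^n_r(x_r)\big)+g\big(\mu^n_r(y_r)\big)\Big\}.\tag{7}$$
Every summand is nonnegative, and $\Psi^n$ is at most the left side of (6). Since $\mu^0$ is uniform, $\Psi^0\ge g(1)$. Assume inductively that $\Psi^{n-1}\ge g(1)$.

If $\mu^n_r(x_r)=0$ for a region in the sum, then $\Psi^n\ge g(1)$. That region alone contributes more than $g(1)$ to the norm in (6), because one of its other entries is positive.

Otherwise Lemma 1 applies and gives $\Psi^n>\Psi^{n-1}\ge g(1)$.

In both cases the induction continues and (6) fails. □

Suppose the relaxation has a unique, integral optimum. The quadratic scheme with constant weight reaches it in finitely many steps (Lemma 2 in Appendix A), so the test eventually succeeds.

### 4.2 Sharpness and the role of steepness

The next theorem characterizes the kernels for which edge-consistency is a valid certificate. Part (a) is the argument of Ravikumar et al., and part (b) is its converse.

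**Theorem 4.** *Fix a kernel and a sequence of positive weights.*

*(a) Suppose the kernel is steep. If $x$ is edge-consistent at $\mu^n$ for some $n\ge1$, then $x$ is a MAP configuration and the relaxation is tight.*

*(b) Suppose the kernel is not steep. For every $\epsilon\in(0,1/2)$, there is a tree-structured model with a unique MAP configuration, and a different configuration $x$, such that*
$$\|\mu^2-v_x\|_\infty\le\epsilon\qquad\text{and}\qquad\|g(\mu^2)-g(v_x)\|_1=g(1)+\epsilon.$$
*In particular, $x$ is strictly edge-consistent at $\mu^2$.*

The proof is in Appendix B. Part (b) shows that the radius in (6) is optimal for every non-steep kernel. For the quadratic scheme, it also gives
$$\|\mu^2-v_x\|_p^p\le\epsilon^{p-1}(1+\epsilon).$$
Hence, for $1<p\le\infty$, no positive $\ell_p$-radius certifies optimality on all models.

### 4.3 Certificates for a loose relaxation

A reparameterization certificate is an optimal dual solution whose value is attained by a configuration. It exists only when the relaxation is tight. The proof of Theorem 3 works differently. It uses a different interval of iterations for each competitor $y$, and it relies on $y$ being integral. In this respect it resembles reduced-cost fixing in integer programming (Nemhauser and Wolsey, 1988), and it can succeed without tightness.

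**Theorem 5.** *Consider the quadratic scheme with any positive weights. There is a model on a graph with one cycle whose relaxation is not tight, and whose MAP configuration $x$ satisfies $\|\mu^2-v_x\|_1=16/17$.*

This is also proved in Appendix B. On this model, the quadratic scheme has a valid certificate after two iterations. By Theorem 4(a), no steep kernel ever produces an edge-consistent rounding there at any iteration $n\ge1$.

## 5 Discussion

Within the class of scalar kernels, edge-consistency certifies optimality exactly when the kernel is steep. The quadratic scheme can be repaired in two ways. One can keep its iterates and use the test (6). Alternatively, one can project $\mu^0+(\sum_{i<n}\omega_i)\theta$ afresh at each iteration, in which case edge-consistency is valid by Lemma 1.

Theorem 2 is asymptotic, and its proof uses very strong fields to obtain small clusters. Whether the first certificate is typically false under weak fields remains open. It would also be useful to characterize the loose relaxations on which the test (6) succeeds.

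## A Proof of Theorem 2

### A.1 Preliminaries

We begin with a standard estimate for proximal steps (cf. Güler, 1991).

**Lemma 2.** *Let $P$ be a polytope of diameter at most $\Delta$ in a Euclidean space, and let $\nu^0\in P$. Let $\nu^{n+1}$ be the projection of $\nu^n+\omega\theta$ onto $P$, and put $d^n=\nu^n-\nu^{n-1}$. Then $\|d^n\|$ is nonincreasing and $\langle\theta,\nu^n\rangle$ is nondecreasing. Moreover, for $n\ge1$, $\nu^n$ is a mixture of vertices whose values are within $\Delta^2/(\omega n)$ of the optimum.*

*Proof.* Projections are nonexpansive, so $\|d^n\|$ is nonincreasing. The point $\nu^i$ maximizes $\langle\omega\theta-d^i,\cdot\rangle$ over $P$. Comparing it with $\nu^{i-1}$ gives $\omega\langle\theta,d^i\rangle\ge\|d^i\|^2$. Comparing it with an optimum $\nu^*$ gives
$$2\omega\langle\theta,\nu^*-\nu^i\rangle+\|d^i\|^2\le\|\nu^{i-1}-\nu^*\|^2-\|\nu^i-\nu^*\|^2.$$
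For $i\le n$, the left side is at least $(2(n-i)+1)\|d^n\|^2$. Summing over $i$ yields $\|d^n\|\le\Delta/n$.

Finally, $\nu^n$ is a mixture of vertices $v$ that maximize $\langle\omega\theta-d^n,\cdot\rangle$. Each of them satisfies $\omega\langle\theta,\nu^*-v\rangle\le\Delta\|d^n\|$. □

**Coordinates.** For binary labels, write
$$\mu_s(x_s)=\frac{1+u_sx_s}{2},\qquad\mu_{st}(x_s,x_t)=\frac{1+u_sx_s+u_tx_t+c_{st}x_sx_t}{4}.$$
The objective becomes $\sum h_su_s+\sum J_{st}c_{st}$. Every vertex of a binary local polytope is half-integral (Padberg, 1989), so its coordinates $u_s,c_{st}$ lie in $\{-1,0,1\}$.

**Decoupling.** Call a node *strong* if $|h_s|>h_0:=4+5/\omega$, and *weak* otherwise. Suppose that $n\ge1$ and that $\mu^n$ gives mass $\pi>0$ to the label $-\operatorname{sign}(h_s)$ at a strong node. Move this mass to the other label in every region containing $s$. The objective gains at least $\pi(2|h_s|-8)$, while $\langle\mu^n-\mu^{n-1},\cdot\rangle$ changes by at most $10\pi$. This contradicts (1). Strong nodes are therefore fixed at $\operatorname{sign}(h_s)$ from the first iteration onward, as they are in the MAP configuration.

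For a set $C$ of nodes, define the effective fields
$$\hat h_s=h_s+\sum_{t\notin C:\,(s,t)\in E}J_{st}\operatorname{sign}(h_t),\qquad s\in C.$$
If all outside neighbors of $C$ are strong, each projection splits into a problem on $C$ and a problem on the rest. The iterates on $C$ then follow the iteration of Lemma 2 on $\mathbb L(C)$. They start at $u=c=0$, use the fields $\hat h$, and have squared norm
$$\sum_{s\in C}\frac{2+\deg(s)+o_s}{4}\,u_s^2+\frac14\sum_{(s,t)\in E(C)}c_{st}^2,\tag{8}$$
where $o_s$ counts the neighbors of $s$ outside $C$. (The movement of those neighbors in the first step adds only a constant.) This norm comes from at most $5|C|$ regions, so we may take $\Delta^2=10|C|$.

### A.2 Proof of part (a)

For a connected set $C$ of $k$ nodes, put $\tau=10k/(\omega T)$. Call $C$ *bad* if all its nodes are weak and three vertices of $\mathbb L(C)$ have values within $2\tau$ of the optimum.

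Fix three vertices. They are not collinear, so their two difference vectors have a nonzero integer $2\times2$ minor. Condition on all parameters except the two that correspond to this minor. Those two have joint density at most one, so both value differences lie in $[-2\tau,2\tau]$ with probability at most $16\tau^2$. At least $k-2$ fields of $C$ are among the conditioned parameters, and each must be weak.

There are at most $3^{9k}$ triples of vertices. There are at most $N16^k$ connected sets of size $k$, since each is traced by a walk of length $2(k-1)$. The probability that a bad set exists is therefore at most
$$N\sum_{k\ge1}16^k\,3^{9k}\Big(\frac{40k}{\omega T}\Big)^2\Big(\frac{h_0}{S}\Big)^{\max\{k-2,0\}}.$$
For $S\ge S_0:=32\cdot3^9h_0$, this is $O(N/T^2)=o(1)$.

Suppose that no set is bad, and let $C$ be a connected component of the weak nodes. We claim that no fractional vertex $z$ is within $\tau$ of the optimum. Replace all zero node means of such a $z$ by $+1$, or all by $-1$, to obtain two configurations. Their midpoint has the same node means as $z$ and the largest feasible correlations, $c_{st}=1-|u_s-u_t|$. Since $J\ge0$, its value is at least that of $z$. Both configurations are then within $2\tau$ of the optimum, which makes $C$ bad.

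By Lemma 2, the restriction of $\mu^T$ to $C$ is thus a mixture of at most two configurations, each within $\tau$ of the optimum. They are coordinatewise comparable. Otherwise, by supermodularity of $F$, their coordinatewise minimum and maximum would be further vertices within $2\tau$.

Node rounding returns the heavier of the two configurations, or the coordinatewise larger one if their masses are equal. This choice maximizes $\mu^T_r$ in every region meeting $C$. Regions containing only strong nodes are integral, so part (a) follows.

### A.3 Proof of part (b)

A *cross* consists of the center of a $5\times5$ block and its four neighbors. Call one of these neighbors the *up leaf* and the other three the *down leaves*. Assume that the eight outside neighbors of the cross are strong. The iterates on the cross then depend on nine parameters: five effective fields and four couplings.

Let $x$ and $y$ label the up leaf $+1$ and the down leaves $-1$. At the center, $x$ has label $-1$ and $y$ has label $+1$. Define
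$$\delta=F(y)-F(x),\qquad B^n=\mu^n[x]-\mu^n[y].$$
If the entries of $y$ in the five regions containing the center are positive in $\mu^{n+1}$, then Lemma 1 gives
$$B^{n+1}\ge B^n-\omega\delta.\tag{9}$$

**Step 1: an explicit trajectory.** Let $\theta^\flat$ have coupling $0.4$ on the down edges and $0.5$ on the up edge. Let its effective fields be $0.7$ at the center, $-0.4$ at the down leaves and $0.5$ at the up leaf. The iterates are symmetric in the down leaves.

Write $u$, $-p$ and $q$ for the means of the center, a down leaf and the up leaf. Write $c$ and $e$ for the correlations on a down edge and on the up edge. The squared norm (8) is
$$\tfrac14\big(6u^2+27p^2+3c^2+9q^2+e^2\big).$$
Three of the nonnegativity constraints read
$$\alpha:=u+p+c\le1,\qquad\beta:=q-u+e\le1,\qquad\gamma:=u-q+e\le1,$$
and the objective is $(12\alpha+5\beta)/10$. Consider the equations
$$\begin{gathered}c=9p=4t-\lambda_\alpha,\qquad e=5t-\lambda_\beta-\lambda_\gamma,\\ 9q=5t-\lambda_\beta+\lambda_\gamma,\qquad 6u=3c-9q.\end{gathered}\tag{10}$$
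They hold at the following points, and hence along the linear interpolation between them.

| $t$ | $(u,p,c,q,e)$ | $(\lambda_\alpha,\lambda_\beta,\lambda_\gamma)$ |
|---|---|---|
| $0$ | $(0,0,0,0,0)$ | $(0,0,0)$ |
| $18/101$ | $(21,8,72,10,90)/101$ | $(0,0,0)$ |
| $14/59$ | $(9,5,45,9,59)/59$ | $(11,0,11)/59$ |

For $t>14/59$, keep the last point and $\lambda_\gamma$ fixed, and increase $\lambda_\alpha$ and $\lambda_\beta$ at rates $4$ and $5$.

All three points lie in the local polytope. We have $\alpha=\gamma=1$ for $t\ge18/101$, and $\beta=1$ for $t\ge14/59$. Each multiplier is nondecreasing, and is positive only when its constraint is tight. The increments of (10) over an interval of length $0.4\omega$ are therefore the Karush–Kuhn–Tucker conditions for one projection. Hence $\mu^n$ is the point at $t=0.4\omega n$.

Along this trajectory, $c>u$ for all $t>0$. At its endpoint, $7p+q>0$ and
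$$B=\frac{3c-6u-e}{2}=\frac{11}{59}>\frac16.$$
Fix $n_1$ such that both $\mu^{n_1-1}$ and $\mu^{n_1}$ equal the endpoint.

**Step 2: leaving only $x$ and $y$ tied.** Obtain $\theta^\natural$ from $\theta^\flat$ by lowering each down field by $7\epsilon/3$ and raising the up field by $\epsilon$. This adds $\epsilon(7p+q)$ to the objective. The optimal face is now the segment $[v_x,v_y]$, and $\delta=0$.

Take $\epsilon>0$ small. By continuity, $c>u$ still holds for $1\le n\le n_1$, and at iteration $n_1$ we still have $B>1/6$ and $7p+q>0$. The step $d^{n_1}$ tends to zero with $\epsilon$, and later steps are no longer, by Lemma 2. Every $\mu^n$ with $n\ge n_1$ thus maximizes a uniformly small perturbation of $\theta^\flat$. Since there are finitely many vertices, these iterates lie in the optimal face of $\theta^\flat$, namely $\{\alpha=\beta=1\}$. The objective is nondecreasing, so $7p+q>0$ for all $n\ge n_1$.

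On this face,
$$B=\frac{2-10u-3p+q}{2},$$
and each of the five relevant entries of $y$ equals $(1+u)/2$ or $(u+p)/2$. If one of them vanishes, then $u=-p$, because $u+p\ge0$ and $p\le1$. In that case $B=(2+7p+q)/2>1$. If none vanishes, (9) applies. By induction, $B^n>1/6$ for all $n\ge n_1$.

**Step 3: an open set of parameters.** By Lemma 2, there are $n_2\ge n_1$ and a neighborhood $U\subset\mathbb R^9$ of $\theta^\natural$ with two properties. Throughout $U$, the configurations $x$ and $y$ are better than all others on the cross. Also, $\mu^n\in[v_x,v_y]$ for all $n\ge n_2$.

Shrink $U$ so that, by continuity, $c>u$ on every down edge for $1\le n\le n_1$, and $B^n>1/7$ for $n_1\le n\le n_2$.

Call the cross *misleading* if its outside neighbors are strong, its parameters lie in $U$, and
$$0<\delta<\frac1{7\omega T}.\tag{11}$$
On a misleading cross, the MAP configuration equals $y$. For $n\ge n_2$, either (9) applies, or $\mu^{n+1}=v_x$ on the cross and $B^{n+1}=5$. Hence $B^n>0$ for $n_1\le n\le T$.

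Now take any configuration that equals $y$ on a misleading cross, and flip its center. For $1\le n\le n_1$, the flip raises the score (2) of a down leaf by $(c-u)/2>0$. For $n_1\le n\le T$, it raises $\mu^n[\cdot]$ by $B^n>0$. In either case the configuration is not neighborhood-consistent, and so not edge-consistent. Up to iteration $T$, every consistent configuration therefore has an error in every misleading cross.

**Step 4: counting.** The eight outside neighbors are strong with probability at least $2^{-8}$. Condition on their fields and on the couplings that join them to the cross. For $U$ small enough, the nine parameters then have density $(2S)^{-5}$ on $U$.

The gap $\delta$ is a nonzero linear function that vanishes at $\theta^\natural$. So (11) cuts out a subset of $U$ of volume $\Omega(1/T)$, and a cross is misleading with probability $\Omega(1/T)$.

These events are independent over $\Omega(N)$ disjoint blocks. Since $N/T\to\infty$, Chebyshev's inequality gives at least $\kappa N/T$ misleading crosses with probability tending to one. □

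## B Proofs of Theorems 4 and 5

### B.1 Proof of Theorem 4(a)

Each iterate is positive, and so lies in the relative interior of $\mathbb L(G)$. The linear function in (1) is therefore constant on $\mathbb L(G)$. Summing over iterations gives
$$\langle g(\mu^n),\cdot\rangle=\Big(\sum_{i<n}\omega_i\Big)\langle\theta,\cdot\rangle+\text{constant}\qquad\text{on }\mathbb L(G).$$
If $x$ is edge-consistent, then $v_x$ maximizes the left side region by region. Hence $v_x$ solves the relaxation. □

### B.2 Proof of Theorem 4(b)

The quantity $A:=g(1-1/K)-g(1/K)$ tends to $g(1)$ as $K\to\infty$. We can thus fix an integer $K\ge3$ and a number $b$ with
$$\frac{g(1)-A}{\omega_1}<b<\frac A{\omega_0}.\tag{12}$$
By the intermediate value theorem, for a large enough integer $R$ there is $\xi\in(0,\epsilon]$ with
$$2R\,\{g(1)-g(1-\xi)+g(\xi)\}=g(1)+\epsilon.\tag{13}$$

The tree has a center, to which we attach $K$ paths of $H$ nodes (the *legs*) and one path of $R$ nodes (the *tail*). The labels are $0,\dots,K$. We single out the following configurations:

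- $x$ is identically zero;
- $y$ is one on the tail and zero elsewhere;
- for $1\le j\le K$, $z^j$ is $j$ at the center, one on leg $j$, and zero elsewhere.

An entry is *allowed* if one of these configurations uses it. No other configuration uses only allowed entries. The face $\Phi$ of $\mathbb L(G)$ on which all other entries vanish is therefore the convex hull of $v_x$, $v_y$ and the $v_{z^j}$.

Give each nonzero center label the potential $-(2H-1)b$. Give label one at the last tail node the potential $\eta=\epsilon/\omega_1$. The other allowed entries have potential zero, and all remaining entries have potential $-M$. Then
$$F(y)=\eta,\qquad F(x)=0,\qquad F(z^j)=-(2H-1)b,$$
and $y$ is the unique MAP configuration for large $M$.

We claim that, for $H$ large and then $M$ large,
$$\mu^1=\frac1K\sum_{j=1}^Kv_{z^j},\qquad\mu^2=(1-\xi)v_x+\xi v_y.\tag{14}$$
Let $\ell_0$ and $\ell_1$ be the linear functions in (1) for these two proposed updates. For fixed $H$ and large $M$, both attain their maxima on $\Phi$. By symmetry, each takes a common value on the $v_{z^j}$.

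The configurations $x$ and $z^j$ differ in the $2H-1$ regions inside leg $j$, and in a number of other regions that does not depend on $H$. The same holds for $y$ and $z^j$. As $H\to\infty$, we obtain
$$\begin{aligned}\ell_0(v)-\ell_0(v_{z^j})&=(2H-1)(\omega_0b-A)+O(1)\qquad\text{for }v\in\{v_x,v_y\},\\ \ell_1(v_x)-\ell_1(v_{z^j})&=(2H-1)(\omega_1b-g(1)+A)+O(1).\end{aligned}\tag{15}$$
By (12), the first expression is negative and the second is positive for large $H$.

It remains to compare $x$ and $y$ under $\ell_1$, for which we use (7). At $\mu^1$, only the edge from the center to the tail contributes, and $\Psi^1=g(1)$. At $\mu^2$, equation (13) gives $\Psi^2=g(1)+\epsilon$. Hence
$$\ell_1(v_y)-\ell_1(v_x)=\omega_1\eta-(\Psi^2-\Psi^1)=0.$$
Condition (1) now verifies (14). Finally, $\|\mu^2-v_x\|_\infty=\xi\le\epsilon$, and $\|g(\mu^2)-g(v_x)\|_1=\Psi^2=g(1)+\epsilon$. □

### B.3 Proof of Theorem 5

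Use the preceding construction with $g(t)=t$, but replace the tail by a triangle $t_1,t_2,t_3$, with $t_1$ joined to the center. Define a vector $\zeta$ by the following nonzero entries.

| Region | Entries of $\zeta$ |
|---|---|
| edge from the center to $t_1$ | $-1$ at $(0,0)$; $+1$ at $(0,1)$ |
| each node $t_i$ | $-1$ at $0$; $+1$ at $1$ |
| edges $t_1t_2$ and $t_2t_3$ | $-1$ at $(0,0)$; $+1$ at $(1,1)$ |
| edge $t_1t_3$ | $-2$ at $(0,0)$; $+1$ at $(0,1)$ and at $(1,0)$ |

Thus $\|\zeta\|_1=16$ and $\|\zeta\|_2^2=18$. Allow the entries used by $x$, by the $z^j$, or by $\zeta$. Place the potential $\eta=1/(17\omega_1)$ on label one at $t_3$, and define the other potentials as before.

By the marginalization constraints, the face $\Phi$ consists of the points
$$v_x+\sum_j\pi_j(v_{z^j}-v_x)+\xi\zeta,\qquad\pi_j\ge0,\quad0\le\xi\le\tfrac12,\quad\xi+\sum_j\pi_j\le1.$$
It lies in the convex hull of $v_x$, $v_x+\zeta$ and the $v_{z^j}$.

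Keep $\mu^1$ as in (14), and set $\mu^2=v_x+\zeta/17$. Every vertex outside $\Phi$ puts positive mass on a penalized entry, so for large $M$ the maxima of $\ell_0$ and $\ell_1$ again lie on $\Phi$. The estimates (15) hold with $v_x+\zeta$ in place of $v_y$. Since $\langle\mu^1-v_x,\zeta\rangle=1$, we also have
$$\ell_1(\zeta)=\omega_1\eta-\langle\mu^2-\mu^1,\zeta\rangle=\frac1{17}-\Big(\frac{18}{17}-1\Big)=0.$$
By (1), $\mu^1$ and $\mu^2$ are the first two iterates.

We conclude that $\|\mu^2-v_x\|_1=16/17$, so $x$ is a MAP configuration by Theorem 3. The feasible point $v_x+\zeta/2$ has value $\eta/2>0=F(x)$, so the relaxation is not tight. □
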